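# Projecting Subdifferentials onto the Constraint Set: Existence, Exponential Stability and Breakdown of Primal-Dual Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set constraint can be imposed on primal-dual gradient dynamics by projecting onto the tangent cone or onto the set itself. For nonsmooth objectives the second choice gives a differential inclusion with nonconvex values, which has been avoided because its trajectories were not known to exist. We prove that global trajectories exist for every closed convex set and every locally bounded maximal monotone operator with locally bounded curl. This class contains the Lagrangians of all finite-valued nonsmooth convex programs. Trajectories need not be unique, but under strong monotonicity all of them converge exponentially, for every stepsize. We then show that the curl condition cannot be dropped. There is a strongly convex, strongly concave function on a box for which all trajectories from an open set of initial states cease to exist in finite time.

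## 1. Introduction

Primal-dual gradient dynamics (PDGD) go back to Arrow et al. (1958). The partial version (P-PDGD) of Li et al. (2016) minimizes the Lagrangian exactly in one block and runs gradient dynamics in the others. When such dynamics control a power system, the state $z$ must stay in a closed convex set $Z$ at all times. Let $M(z)$ collect the primal subgradients and the negative dual supergradients. The two standard ways to enforce the constraint are

$$\dot z\in P_{\mathcal T_Z(z)}(-M(z)) \tag{1}$$

and

$$\eta\dot z\in P_Z(z-\eta M(z))-z,\qquad \eta>0. \tag{2}$$

The tangent-cone form (1) is covered by the theory of maximal monotone operators (Brézis, 1973). Its asymptotic stability is studied by Feijer and Paganini (2010) and Cherukuri et al. (2016). Wang et al. (2020) study its exponential stability for P-PDGD with nonsmooth objectives. Another line of work removes the nonsmoothness by means of proximal operators (Dhingra et al., 2019; Ozaslan et al., 2024).

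In the set-projection form (2), the state is a low-pass filter of a saturated command. This form is well understood when $M$ is single-valued and Lipschitz (Friesz et al., 1994; Xia and Wang, 2000; Gao, 2003; Boţ and Csetnek, 2018; Bansode et al., 2019). Projections of subgradients also appear in neural networks and distributed algorithms (Liu and Wang, 2013, 2015). However, the projection of a convex set need not be convex, so the usual existence theorem for differential inclusions does not apply to (2). Zeng et al. (2018) pointed out this difficulty, and Wang et al. (2020, Remark 2) give it as their reason for using (1). Taking convex hulls is no remedy, because it creates equilibria that are not optimal (Example 1).

This paper shows that the obstruction is absent for Lagrangians and real for general saddle functions.

1. If $M$ has locally bounded curl, then (2) has global trajectories, and limits of trajectories are trajectories (Theorem 5).
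2. Every trajectory dissipates a discontinuous gap function (Theorem 4). If $M$ is $\mu$-strongly monotone, every trajectory converges at the exponential rate $\min\{\mu,1/(2\eta)\}$ (Theorem 6). For $\eta\le1/(2\mu)$ this is the rate that Wang et al. give for (1). Uniqueness can nevertheless fail (Example 2).
3. Without the curl condition, (2) can have no trajectory at all, even for a strongly convex, strongly concave function on a box (Theorem 10).

To our knowledge, neither existence nor nonexistence was previously established for (2) in these settings. The closest existence results are those of Bressan et al. (1989), whose right-hand side must be cyclically monotone, and those for doubly nonlinear equations (Colli and Visintin, 1990; Mielke et al., 2013; Bacho et al., 2019). The latter use an energy function and a dissipation law that is state-independent or finite-valued, which is not the situation in (2). We borrow their method of identifying a weak limit by monotonicity, and replace the energy by a Stokes estimate. The gap function, and its use as a Lyapunov function for smooth $M$, come from Fukushima (1992) and the work on the Lipschitz case cited above. The logical pattern of the counterexample is that of the paradoxes of Benardete (1964) and Yablo (1993).

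*Notations*: $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. For $D\succeq0$, $\|v\|_D^2=v^{\mathrm T}Dv$. We write $a_+=\max\{a,0\}$. The tangent cone, normal cone and projection of $Z$ are $\mathcal T_Z$, $\mathcal N_Z$ and $P_Z$.

## 2. Preliminaries

### 2.1. Convex analysis

Let $Z\subset\mathbb R^d$ be nonempty, closed and convex, and let $U\supset Z$ be open and convex. A point $w\in Z$ equals $P_Z(a)$ if and only if

$$\langle w-a,u-w\rangle\ge0\qquad\text{for all }u\in Z. \tag{3}$$

Call $M:U\rightrightarrows\mathbb R^d$ *admissible* if it is monotone and upper semicontinuous, with nonempty compact convex values. Such a map is locally bounded, has a closed graph, and is single-valued almost everywhere (Alberti and Ambrosio, 1999). We say that $M$ has *locally bounded curl* if the distributions $\partial_iM_j-\partial_jM_i$ belong to $L^\infty_{\rm loc}(U)$.

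A finite convex-concave function $L(y,\lambda)$ on a product of open convex sets is locally Lipschitz, and its *saddle operator*

$$M_L=\partial_yL\times\partial_\lambda(-L)$$

is admissible (Rockafellar, 1970, Section 35). Its curl is locally bounded exactly when the mixed derivatives $\partial_y\partial_\lambda L$ are. No condition is placed on $\partial_y^2L$ or $\partial_\lambda^2L$.

Let $M_k$ be the convolution of an admissible $M$ with a smooth probability density supported in the ball of radius $1/k$. Upper semicontinuity and convexity of the values give

$$z_k\to z\quad\Longrightarrow\quad\operatorname{dist}(M_k(z_k),M(z))\to0. \tag{4}$$

On each compact convex $K\subset U$, the maps $M$ and $M_k$, for $k$ large, are bounded by a constant $b>0$. If the curl is locally bounded, then also $\|\nabla M_k-\nabla M_k^{\mathrm T}\|\le\ell$ on $K$ for a constant $\ell>0$.

### 2.2. Work along a curve

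**Lemma 1.** *Let $M$ be admissible and let $\gamma:[t_0,t_1]\to U$ be Lipschitz. For almost every $t$, the number $\langle\xi,\dot\gamma(t)\rangle$ is the same for all $\xi\in M(\gamma(t))$.*

*Proof.* Fix any selection $\zeta(r)\in M(\gamma(r))$. It is bounded. Suppose that $v=\dot\gamma(t)$ exists at an interior time $t$, and that $\langle\xi^-,v\rangle<\langle\xi^+,v\rangle$ for some $\xi^\pm\in M(\gamma(t))$. Dividing $\langle\zeta(r)-\xi^\pm,\gamma(r)-\gamma(t)\rangle\ge0$ by $r-t$ gives

$$\limsup_{r\uparrow t}\langle\zeta(r),v\rangle\le\langle\xi^-,v\rangle<\langle\xi^+,v\rangle\le\liminf_{r\downarrow t}\langle\zeta(r),v\rangle .$$

Hence there are a rational vector $e$ and rational numbers $c$ and $\delta>0$ such that $\langle\zeta,e\rangle<c$ on $(t-\delta,t)$ and $\langle\zeta,e\rangle>c$ on $(t,t+\delta)$. Two times with the same triple $(e,c,\delta)$ are at least $\delta$ apart. So there are only countably many such times. ∎

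Define the *work* $W(\gamma)$ as the integral of this common value, and put $W_k(\gamma)=\int\langle M_k(\gamma),\dot\gamma\rangle\,dt$. By (4) and dominated convergence, the common value is measurable and $W_k(\gamma)\to W(\gamma)$. Write $W[z,z']$ for the work along the segment from $z$ to $z'$. On $K$ we have $|W[z,z']|\le b\|z-z'\|$.

**Lemma 2.** *Suppose also that the curl is locally bounded. For Lipschitz curves $\gamma_0,\gamma_1:[t_0,t_1]\to K$,*

$$\begin{aligned}&\big|W(\gamma_1)-W(\gamma_0)-W[\gamma_0(t_1),\gamma_1(t_1)]+W[\gamma_0(t_0),\gamma_1(t_0)]\big|\\&\qquad\le\ell\int_{t_0}^{t_1}\|\gamma_1-\gamma_0\|\max\{\|\dot\gamma_0\|,\|\dot\gamma_1\|\}\,dt.\end{aligned}$$

*The same bound holds for $W_k$.*

*Proof.* Put $e=\gamma_1-\gamma_0$ and $\gamma_\theta=\gamma_0+\theta e$. Integration by parts gives

$$\frac{d}{d\theta}W_k(\gamma_\theta)=\Big[\langle M_k(\gamma_\theta),e\rangle\Big]_{t_0}^{t_1}+\int_{t_0}^{t_1}\big\langle(\nabla M_k-\nabla M_k^{\mathrm T})(\gamma_\theta)\,e,\dot\gamma_\theta\big\rangle\,dt .$$

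Integrate over $\theta\in[0,1]$ and let $k\to\infty$. ∎

## 3. Problem Formulation and Algorithm Design

### 3.1. Optimization problem

The motivating problem is that of Wang et al. (2020):

$$\min_{x\in X,\;y\in\Omega}\ f(x)+h(y)\qquad\text{s.t.}\quad Ax+By=C. \tag{5}$$

Here $X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^m$ are nonempty closed convex sets, and $C\in\mathbb R^p$. The function $f:\mathbb R^n\to\mathbb R$ is strongly convex, and $h:\mathbb R^m\to\mathbb R$ is convex and possibly nonsmooth. Minimizing the Lagrangian over $x$ gives

$$L(y,\lambda)=h(y)+\varphi(\lambda)+\lambda^{\mathrm T}(By-C),\qquad\varphi(\lambda)=\min_{x\in X}\{f(x)+\lambda^{\mathrm T}Ax\}. \tag{6}$$

The existence theory uses only two properties of $M=M_L$.

**Assumption 1.** The map $M$ is admissible.

**Assumption 2.** The map $M$ has locally bounded curl.

**Remark 1.** For (6), the mixed derivative is the constant matrix $B$, so both assumptions hold. They still hold if nonsmooth finite convex constraints $c(y)\le0$ are added through a term $\nu^{\mathrm T}c(y)$ with $\nu\ge0$, because $c$ is locally Lipschitz. In that case monotonicity holds only on the closed set $\nu\ge0$. This suffices, since the proofs use monotonicity only between points of $Z$. The assumptions also hold for $M=\partial h+F$ with $F$ monotone and locally Lipschitz.

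### 3.2. Algorithm design

With $Z=\Omega\times\mathbb R^p$, inclusion (2) becomes the P-PDGD

$$\begin{aligned}x&=\arg\min_{x\in X}\{f(x)+\lambda^{\mathrm T}Ax\},\\ \eta\dot y&\in P_\Omega\big(y-\eta\,\partial h(y)-\eta B^{\mathrm T}\lambda\big)-y,\\ \dot\lambda&=Ax+By-C.\end{aligned} \tag{7}$$

Replacing $M$ by $\eta M$ and $t$ by $t/\eta$ reduces (2) to

$$\dot z\in P_Z(z-M(z))-z. \tag{8}$$

A *solution* is a locally absolutely continuous curve in $U$, with $z(0)\in Z$, that satisfies the inclusion almost everywhere. Along a solution we write $v=\dot z$ and $w=z+v=P_Z(z-\xi)$. Here $\xi(t)\in M(z(t))$ can be chosen measurably, by Filippov's selection lemma (Aubin and Cellina, 1984).

For $z\in Z$ define

$$H(z,\xi)=\max_{u\in Z}\big\{\langle\xi,z-u\rangle-\tfrac12\|z-u\|^2\big\},\qquad G(z)=\min_{\xi\in M(z)}H(z,\xi).$$

The function $H$ is continuous, so the *gap* $G$ is lower semicontinuous and locally bounded. The maximum is attained at $P_Z(z-\xi)$, and strong concavity gives

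$$\langle\xi,z-u\rangle-\tfrac12\|z-u\|^2\le H(z,\xi)-\tfrac12\|u-P_Z(z-\xi)\|^2\qquad(u\in Z). \tag{9}$$

Taking $u=z$ yields

$$H(z,\xi)\ge\tfrac12\|P_Z(z-\xi)-z\|^2. \tag{10}$$

For $\xi'\in\xi+\mathcal N_Z(z)$ and $u\in Z$, we have $\langle\xi,z-u\rangle\le\langle\xi',z-u\rangle$. Therefore

$$2G(z)\le R(z)^2,\qquad R(z):=\operatorname{dist}\big(0,M(z)+\mathcal N_Z(z)\big). \tag{11}$$

## 4. Optimality, Existence and Exponential Convergence

### 4.1. Optimality

**Lemma 3.** *Suppose Assumption 1 holds. Every solution of (8) stays in $Z$ and is locally Lipschitz. A point $z\in Z$ is an equilibrium if and only if $0\in M(z)+\mathcal N_Z(z)$, and if and only if $G(z)=0$.*

*Proof.* The formula $z(t)=e^{-t}z(0)+\int_0^te^{r-t}w(r)\,dr$ expresses $z(t)$ as an average of points of $Z$. Then $\|v\|=\|P_Z(z-\xi)-P_Z(z)\|\le\|\xi\|$. The description of equilibria follows from (3), (10) and (11). ∎

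For (6), the equilibria are thus the points that satisfy the Karush–Kuhn–Tucker (KKT) conditions of (5).

### 4.2. Decay of the gap

The gap is discontinuous in general. Since solutions are not unique, an estimate for smoothed systems would not automatically pass to all of them. We therefore work with an arbitrary solution directly.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $D\succeq0$ satisfy $\langle\xi-\xi',z-z'\rangle\ge\|z-z'\|_D^2$ for all $z,z'\in Z$, $\xi\in M(z)$ and $\xi'\in M(z')$. Let $z$ be any solution of (8), and put $g(t)=G(z(t))$.*

1. *At every $t$, the right derivative of $z$ exists. It equals $P_Z(z(t)-\xi_0)-z(t)$ for any minimizer $\xi_0$ of $H(z(t),\cdot)$ on $M(z(t))$.*
2. *The function $g$ is nonincreasing, and almost everywhere*

$$\|v\|^2\le2g,\qquad\dot g\le-g+\tfrac12\|v\|^2-\|v\|_D^2. \tag{12}$$

*Proof.* Work on a compact time interval, and let $K\subset Z$ be the convex hull of the trajectory. The speed is at most $b$.

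*Step 1: the solution selects a minimizer of $H$.* By Lemma 1, for almost every $t$ and every $\xi'\in M(z)$,

$$H(z,\xi')\ge-\langle\xi',v\rangle-\tfrac12\|v\|^2=-\langle\xi,v\rangle-\tfrac12\|v\|^2=H(z,\xi).$$

Together with (10), this gives

$$g=-\langle\xi,v\rangle-\tfrac12\|v\|^2\ge\tfrac12\|v\|^2\qquad\text{a.e.} \tag{13}$$

*Step 2: comparison with a chord.* Fix any $t$ and any minimizer $\xi_0$, and let $w_0=P_Z(z(t)-\xi_0)$. For $s>0$ put

$$\delta(r)=z(t+r)-z(t),\qquad\epsilon(s)=\max_{0\le r\le s}\big\|\delta(r)-\tfrac rs\delta(s)\big\|.$$

If $\zeta\in M(z(t)+\theta\delta(s))$ with $0<\theta\le1$, then $\langle\zeta-\xi_0,\delta(s)\rangle\ge\theta\|\delta(s)\|_D^2$. Integrate in $\theta$, and compare the trajectory with its chord by Lemma 2:

$$\int_t^{t+s}\langle\xi,v\rangle\ge\langle\xi_0,\delta(s)\rangle+\tfrac12\|\delta(s)\|_D^2-\ell bs\,\epsilon(s). \tag{14}$$

Next apply (9) at $(z(t),\xi_0)$ with $u=w(t+r)=z(t)+v+\delta(r)$, where $v=v(t+r)$:

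$$-\langle\xi_0,v\rangle-\tfrac12\|v\|^2\le g(t)-\tfrac12\|w(t+r)-w_0\|^2+\langle\xi_0+v,\delta(r)\rangle+\tfrac12\|\delta(r)\|^2 .$$

Integrate this over $r\in[0,s]$, using $\dot\delta=v$, and combine it with (13) and (14). The result is

$$\int_0^s\Big(g(t+r)-g(t)+\tfrac12\|w(t+r)-w_0\|^2\Big)dr\le E(s), \tag{15}$$

where

$$E(s)=\int_0^s\Big(\langle\xi_0,\delta(r)\rangle+\tfrac12\|\delta(r)\|^2\Big)dr+\tfrac12\|\delta(s)\|^2-\tfrac12\|\delta(s)\|_D^2+\ell bs\,\epsilon(s).$$

*Step 3: regularity.* We have $E(s)\le cs^2/2$ with $c$ independent of $t$. Since $g$ is lower semicontinuous, (15) implies $\int_0^s\|w(t+r)-w_0\|^2dr=o(s)$. Hence $\delta(s)/s\to v_0:=w_0-z(t)$, which proves part 1.

Let $\tilde g(t)=g(t)-ct$. By (15), the mean of $\tilde g$ over $[t,t+s]$ is at most $\tilde g(t)$, for all $t$ and $s$. Suppose $t_1<t_2$ and $\tilde g(t_1)<\tilde g(t_2)$. By lower semicontinuity there is a last $t\in[t_1,t_2]$ with $\tilde g(t)\le\tilde g(t_1)$, and $t<t_2$. Then $\tilde g>\tilde g(t)$ on $(t,t_2]$, which contradicts the bound on the mean. So $\tilde g$ is nonincreasing.

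In particular, $g$ is differentiable almost everywhere and the singular part of its derivative is nonpositive. Upper bounds for $\dot g$ that hold almost everywhere can therefore be integrated.

*Step 4: the derivative.* By part 1, $\epsilon(s)=o(s)$, and so

$$E(s)=\tfrac12s^2\big(\langle\xi_0,v_0\rangle+\|v_0\|^2-\|v_0\|_D^2\big)+o(s^2).$$

Where $g$ is differentiable, the left side of (15) is at least $\tfrac12s^2\dot g(t)+o(s^2)$. Since $\langle\xi_0,v_0\rangle=-g(t)-\tfrac12\|v_0\|^2$, we obtain (12). Its right side is nonpositive by (13), so $g$ is nonincreasing. ∎

### 4.3. Existence

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. For every $\eta>0$ and $z_0\in Z$, inclusion (2) has a solution starting at $z_0$, and every solution extends to $[0,\infty)$. If solutions converge uniformly on $[0,T]$, their limit is a solution and their velocities converge strongly in $L^2$.*

*Proof.* Take $\eta=1$ and $K=\{z\in Z:\|z-z_0\|\le1\}$. For large $k$, consider the locally Lipschitz equation

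$$\dot z_k=P_Z(z_k-M_k(z_k))-z_k,\qquad z_k(0)=z_0.$$

As in Lemma 3, its solution stays in $Z$ and has speed at most $b$ while it is in $K$. It therefore remains in $K$ on $[0,1/b]$.

Put $v_k=\dot z_k$ and $\xi_k=M_k(z_k)$. Along a subsequence, $z_k\to z$ uniformly, while $v_k\rightharpoonup v=\dot z$ and $\xi_k\rightharpoonup\xi$ in $L^2$. By (4) and Mazur's lemma, $\xi\in M(z)$ and $w:=z+v\in Z$ almost everywhere. Lemma 2 gives $W_k(z_k)-W_k(z)\to0$. Consequently

$$\int\langle\xi_k,v_k\rangle=W_k(z_k)\longrightarrow W(z)=\int\langle\xi,v\rangle. \tag{16}$$

Let $u=P_Z(z-\xi)$. By (3), $\langle\xi_k+v_k,u-z_k-v_k\rangle\ge0$. Integrating and using (16), we find

$$\limsup_k\int\|v_k-v\|^2=\limsup_k\int\big(\|v_k\|^2-\|v\|^2\big)\le\int\langle\xi+v,u-w\rangle .$$

By (3) again,

$$\langle\xi+v,u-w\rangle=-\|u-w\|^2+\langle u-(z-\xi),u-w\rangle\le-\|u-w\|^2 .$$

Thus $v_k\to v$ strongly and $w=u$ almost everywhere. So $z$ is a local solution.

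By Theorem 4 with $D=0$, every solution from $z_0$ has speed at most $\sqrt{2G(z_0)}$. The local existence time is bounded below on bounded subsets of $Z$, so every solution extends to $[0,\infty)$.

For a uniformly convergent sequence of solutions, repeat the limit argument with $\xi_k\in M(z_k)$ and with $W$ in place of $W_k$. ∎

### 4.4. Exponential convergence

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and $M$ is $\mu$-strongly monotone on $Z$. Let $\eta>0$ and $\rho=\min\{\mu,1/(2\eta)\}$. Then (2) has a unique equilibrium $z^*$, and every solution from $z_0$ satisfies*

$$\|\dot z(t)\|\le R(z_0)e^{-\rho t}\ \text{ a.e.},\qquad\|z(t)-z^*\|\le\frac{R(z_0)}{\rho}e^{-\rho t}. \tag{17}$$

*For each bounded set of initial states there is also a constant $c$ such that*

$$\|z(t)-z^*\|\le c\,\|z_0-z^*\|^{1/2}e^{-\rho t}. \tag{18}$$

*Proof.* By rescaling, take $\eta=1$. The two inequalities in (12) give

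$$\dot g\le-g+(\tfrac12-\mu)\|v\|^2\le-2\rho g .$$

With (11), this proves the bound on the speed. Hence $z(t)$ converges, and integrating the speed gives the second bound in (17). The limit has zero gap by lower semicontinuity, so it is an equilibrium. Strong monotonicity makes the equilibrium unique.

The residual $R(z_0)$ need not be small near $z^*$, so (18) requires a further argument. By (17), all trajectories from the given bounded set lie in one compact convex $K\subset Z$. Put

$$\Delta=\|z_0-z^*\|,\qquad T=\frac1{2\ell},\qquad l=\int_0^T\|v\|\,dt.$$

Monotonicity and $0\in M(z^*)+\mathcal N_Z(z^*)$ imply $W[z^*,z]\ge0$ for all $z\in Z$. Apply Lemma 2 with $\gamma_0\equiv z^*$ and $\gamma_1=z$, and use (13):

$$\int_0^T\big(g+\tfrac12\|v\|^2\big)\le b\Delta+\ell\big(\Delta l+\tfrac12l^2\big)\le b\Delta+\tfrac12\ell\Delta^2+\ell T\int_0^T\|v\|^2 .$$

Thus $\int_0^Tg=O(\Delta)$. Since $g$ is nonincreasing and $\|v\|^2\le2g$, we get $g(T)=O(\Delta)$ and $l=O(\sqrt\Delta)$. For $t\le T$ we have $\|z(t)-z^*\|\le\Delta+l$. For $t\ge T$ we have $\|z(t)-z^*\|\le\sqrt{2g(T)}\,e^{-\rho(t-T)}/\rho$. This proves (18). ∎

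Strong convexity in one block is enough for convergence.

**Theorem 7.** *Let $M=M_L$ satisfy Assumption 2, and let $Z=\Omega\times\Lambda$. Suppose that $L$ is $\beta$-strongly convex in $y$ on $Z$, with $\beta>0$, and has a saddle point on $Z$. Then every global solution of (2) converges to a saddle point.*

*Proof.* Take $\eta=1$, and let $z^*=(y^*,\lambda^*)$ be any saddle point. By (12) and (13), $\dot g\le\langle\xi+v,v\rangle$. By (3), $\langle\xi+v,z^*-z-v\rangle\ge0$. Therefore

$$\frac d{dt}\Big(g+\tfrac12\|z-z^*\|^2\Big)\le-\langle\xi,z-z^*\rangle\le-\beta\|y-y^*\|^2 .$$

Since $g$ converges, so does $\|z(t)-z^*\|$. Also $y-y^*$ is square integrable and Lipschitz, so $y(t)\to y^*$.

By Theorem 5, some sequence of shifts $z(t_k+\cdot)$ with $t_k\to\infty$ converges locally uniformly to a bounded solution $\bar z=(y^*,\bar\lambda)$. The chain rule for concave functions and (13) give $\frac d{dt}L(y^*,\bar\lambda)\ge\|\dot{\bar z}\|^2$. So $\dot{\bar z}$ tends to zero along a sequence of times. Since the graph of $M$ is closed, $\bar z$ has a cluster point $\hat z$ that is an equilibrium. It is also a cluster point of $z$. As $\|z(t)-\hat z\|$ converges, $z(t)\to\hat z$. ∎

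**Corollary 8.** *Suppose that $h$ is $\beta$-strongly convex on $\Omega$ and that (5) has a KKT point. For every $\eta>0$ and every initial state with $y(0)\in\Omega$, the P-PDGD (7) has global solutions. Each of them keeps $y(t)$ in $\Omega$ and converges to a KKT point.*

*If in addition $X=\mathbb R^n$, $\nabla^2f\preceq\alpha_mI$ and $AA^{\mathrm T}\succeq\kappa_1I$ with $\kappa_1>0$, then (17) and (18) hold with*

$$\rho=\min\Big\{\beta,\ \frac{\kappa_1}{\alpha_m},\ \frac1{2\eta}\Big\}.$$

*Proof.* The minimizer $x$ is a Lipschitz function of $\lambda$, so the first part follows from Lemma 3 and Theorems 5 and 7. Under the additional assumptions, $\varphi(\lambda)=-f^*(-A^{\mathrm T}\lambda)$ is $\kappa_1/\alpha_m$-strongly concave, and Theorem 6 applies. ∎

**Remark 2.** Wang et al. (2020, Lemma 2) state the strong concavity of $\varphi$ for compact $X$. It cannot hold globally in that case, because $\nabla\varphi=Ax$ is bounded. This is why the second part of Corollary 8 takes $X=\mathbb R^n$, as their numerical example does.

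**Remark 3 (Decay rate).** The exponent $2\rho$ for the gap is optimal. For $Z=\mathbb R$ and $M(z)=\mu z$, the gap decays at rate $2\mu$. For $Z=[0,\infty)$ and $M(z)=1+\mu z$, small states satisfy $\eta\dot z=-z$, and the gap decays at rate $1/\eta$.

## 5. Nonexistence for General Saddle Functions

The tangent-cone dynamics (1) are well posed under Assumption 1 alone. We now show that (2) is not.

The construction places infinitely many tests in time intervals that accumulate at zero. If a certain coordinate is zero when a test begins, the test makes it positive. Otherwise the test leaves it unchanged. Since there is no first test, no history is consistent with starting from zero.

### 5.1. A saddle function that detects zero

For $k\ge0$, put $I_k=[16^{-k}/8,\,16^{-k}]$ and $r_k=16^{-2k-2}$. Let $J(u,\omega)=(\omega,-u)$.

**Lemma 9.** *There is a function $V(s,u,\omega)$ on $\mathbb R^3$, convex in $(s,u)$, concave in $\omega$, and Lipschitz in its three arguments with constants $2,1,1$, such that*

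$$V(0,u,\omega)=|u|-|\omega|$$

*and the following holds. If $s\in I_k$ and $\zeta$ belongs to the saddle operator of $V(s,\cdot,\cdot)$ at $x\in\mathbb R^2$, then*

$$\langle\zeta,x\rangle\ge\|r_k\zeta-Jx\|,\qquad\text{and}\qquad\langle\zeta,x\rangle=0\ \text{ if }\|x\|<r_k. \tag{19}$$

*Proof.* For $r\ge0$ let

$$V_r(u,\omega)=\min_{|\theta|\le1}\{\theta\omega+|u-r\theta|\}.$$

This function is convex in $u$, concave in $\omega$, and $1$-Lipschitz in each of $u,\omega,r$. We have $V_0=|u|-|\omega|$. If $r>0$ and $|u|,|\omega|\le r$, then $V_r=u\omega/r$.

Let $\Sigma=\{0\}\cup\bigcup_kI_k$, with $r(0)=0$ and $r(s)=r_k$ on $I_k$. The distance from $I_k$ to the smaller points of $\Sigma$ is $16^{-k-1}$. Hence $|r(s)-r(s')|\le(s-s')^2$ on $\Sigma$. Define

$$V(s,u,\omega)=\inf\Big\{\sum_i\theta_i\big(s_i^2+V_{r(s_i)}(u_i,\omega)\big)+2\Big|s-\sum_i\theta_is_i\Big|+\Big|u-\sum_i\theta_iu_i\Big|\Big\},$$

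where the infimum is over finite convex combinations of points $(s_i,u_i)\in\Sigma\times\mathbb R$. For $s\in\Sigma$,

$$s_i^2+V_{r(s_i)}(u_i,\omega)\ge s^2+2s(s_i-s)+V_{r(s)}(u_i,\omega).$$

Average this inequality, and use $s\le1$ and the convexity and Lipschitz bound of $V_{r(s)}$. This shows that the one-point combination is optimal, so $V=s^2+V_{r(s)}$ for $s\in\Sigma$.

The Lipschitz bounds follow from the formula, and in particular $V$ is finite. It is convex in $(s,u)$ because convex combinations can be mixed. It is concave in $\omega$ as an infimum of concave functions.

For $s\in I_k$, the saddle operator equals $Jx'/r_k$ on $\|x'\|<r_k$. This gives the second statement in (19). For such $x'$, monotonicity gives

$$0\le\langle\zeta-Jx'/r_k,\,x-x'\rangle=\langle\zeta,x\rangle-\langle\zeta-Jx/r_k,\,x'\rangle .$$

Optimizing over $x'$ gives the first statement. ∎

### 5.2. Breakdown of the dynamics

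**Theorem 10.** *Let $Z=[0,3]^6\times[-1,1]^2$. There is a Lipschitz, strongly convex, strongly concave function $L(y,\lambda)$ on $U=(-1,4)^6\times(-2,2)^2$ such that (8), with $M=M_L$, has the following properties.*

1. *No solution starts at the interior point $\hat z=(\mathbf 1,0)$, however short the time interval.*
2. *There is a nonempty open set of initial states from which no solution is defined on $[0,\ln3]$.*

Replacing $L$ by $L/\eta$ gives a counterexample to (2) for any prescribed stepsize.

*Proof. Step 1: the function.* Write $y=(y_0,\dots,y_5)$. Denote the five differences $y_i-y_0$ by $s,p_1^+,p_1^-,p_2^+,p_2^-$, and let $q$ be the sum of the last four.

A *bump* for a time interval $I$ is a smooth function $a\ge0$ that is positive exactly at the points $e^{-t}$ with $t\in\operatorname{int}I$, and satisfies $\int_Ie^ta(e^{-t})\,dt=1$. Let $a_0$ be a bump for $[-\frac12,-\frac14]$. For $n\ge1$, let $a_n$ and $\tilde a_n$ be bumps for the first and second halves of $[2^{-n-1},2^{-n}]$. Given numbers $\varepsilon_n\in(0,1)$, set

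$$\begin{aligned}\Phi_0&=\sum_{i=1}^5(y_0-y_i)_+-|\lambda_1|-|\lambda_2|,\\ \Phi_n&=10s+\sum_{j=1}^2V\big(4^{j-1}s,\ p_j^+-p_j^--4\varepsilon_{n+1}y_0,\ \lambda_j\big),\\ \tilde\Phi_n&=s\,(q-\varepsilon_ny_0/50),\end{aligned}$$

and

$$\Psi=\sum_{n\ge0}\varepsilon_na_n(y_0)\Phi_n+\sum_{n\ge1}\varepsilon_n\tilde a_n(y_0)\tilde\Phi_n,\qquad L=\tfrac12\|y\|^2-\tfrac12\|\lambda\|^2+y_0+\Psi .$$

The functions $\Phi_n$ are convex in $y$, concave in $\lambda$, and uniformly bounded and Lipschitz on $U$. As a function of $y$, $a_n\Phi_n$ is touched from below at each point by $a_n$ times an affine function, and that product has Hessian $O(\|a_n\|_{C^2})$. The term $\tilde a_n\tilde\Phi_n$ has $C^2$ norm $O(\|\tilde a_n\|_{C^2})$ and does not depend on $\lambda$.

Choose the $\varepsilon_n$ so that $\varepsilon_{n+1}\le10^{-4}\varepsilon_n$ and the sum of these norms, weighted by $\varepsilon_n$, is small. Then $\Psi$ is $1$-Lipschitz and concave in $\lambda$, and $\Psi+\frac14\|y\|^2$ is convex in $y$. So $L$ is strongly convex and strongly concave.

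*Step 2: the equations.* Along a solution, write the selected subgradient in $y$ as $y+(1,0,\dots,0)+\psi$, and the selected supergradient in $\lambda$ as $-\lambda+\chi$. All components of $\psi$ and $\chi$ lie in $[-1,1]$.

The projection acts coordinatewise, so $\dot y_0=-y_0$. Shift time so that $y_0=e^{-t}$. The remaining equations are

$$\frac d{dt}\big(e^t(y_i-y_0)\big)=e^t(-\psi_i)_+,\qquad\frac d{dt}\big(e^t\lambda_j\big)=e^t\chi_j. \tag{20}$$

To identify $\psi$ and $\chi$, recall that any block of components of a subgradient is a subgradient with respect to that block.

On the interval of a bump $a\in\{a_n,\tilde a_n\}$, use the new time $d\sigma=\varepsilon_ne^ta(e^{-t})\,dt$, and denote $d/d\sigma$ by a prime. The interval has length $\varepsilon_n$ in this time.

Now suppose that a solution starts at $\hat z$, so it starts at $t=0$. By (20), $s$ and $p_j^\pm$ stay nonnegative. Put $S=e^ts$ and $Q=e^tq$. On the interval of $a_n$, $n\ge1$, put

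$$X_j=e^t\big(p_j^+-p_j^--4\varepsilon_{n+1}y_0,\ \lambda_j\big).$$

The term $10s$ makes $\Phi_n$ nondecreasing in $s$. So (20) becomes

$$S'=0,\qquad X_j'=-\zeta_j,\qquad\big(e^t(p_j^++p_j^-)\big)'=|\zeta_{j,1}|, \tag{21}$$

where $\zeta_j\in[-1,1]^2$ belongs to the saddle operator of $V(4^{j-1}s,\cdot,\cdot)$ at $e^{-t}X_j$. Thus $Q$ records the horizontal distance travelled by $X_1$ and $X_2$.

On the interval of $\tilde a_n$, the quantities $e^tp_j^\pm$ and $e^t\lambda_j$ are constant, and

$$S'=e^{-t}(\varepsilon_n/50-Q)_+ . \tag{22}$$

*Step 3: one test.* Fix $n$ such that the solution is defined up to time $2^{-n}$, and put $\delta=\varepsilon_{n+1}$. During test $m$, each of $S$, $e^t(p_j^++p_j^-)$ and $e^t|\lambda_j|$ grows by at most $\varepsilon_m$. At time $2^{-n-1}$, each is therefore at most $2\delta$. At that time $Q\le4\delta$, the first coordinate of $X_j$ lies in $[-6\delta,-2\delta]$, and $2\delta\le\|X_j\|\le7\delta$.

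*Case $S(2^{-n-1})=0$.* Here $V(0,u,\omega)=|u|-|\omega|$, so the first coordinate of each $X_j$ moves monotonically to zero and stays there. By (21), the first half of the test ends with $Q\le16\delta<\varepsilon_n/50$. By (22), $S(2^{-n})>0$.

*Case $S(2^{-n-1})>0$.* Choose $j\in\{1,2\}$ and $k\ge0$ with $4^{j-1}S\in[16^{-k}/4,\,16^{-k}]$. Since $e^{-t}\in[\frac12,1]$, we have $4^{j-1}s\in I_k$ throughout the first half of the test. Also $r:=r_k\le S^2\le2\delta$.

Drop the index $j$, write $X=(u,\omega)$ and $\zeta=(\zeta_1,\zeta_2)$, and put

$$E=\langle\zeta,X\rangle=-\tfrac12(\|X\|^2)',\qquad\tilde r=re^t\in[r,2r].$$

By (19), $E=0$ whenever $\|X\|<r$. Hence $\|X\|\ge r$ throughout. By (19) again,

$$E\ge\|\tilde r\zeta-JX\|\ge\|X\|-3r. \tag{23}$$

So $\|X\|$ is nonincreasing, and it decreases at rate at least $\frac12$ while $\|X\|\ge6r$. During the last $T=\varepsilon_n-14\delta$ units of the new time we therefore have

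$$r\le\|X\|\le6r,\qquad|u\omega|\le18r^2,\qquad\int E\,d\sigma\le18r^2 .$$

On this interval, (21) and (23) give

$$(u\omega)'+2\zeta_1\omega=\langle\zeta,JX\rangle\ge\frac{\|X\|^2-E\|X\|}{\tilde r}\ge\frac r2-6E .$$

Integration yields $36r^2+12r\int|\zeta_1|\,d\sigma\ge rT/2-108r^2$. So the first half of the test ends with

$$Q\ge\frac T{24}-12r\ge\frac{\varepsilon_n}{24}-25\delta>\frac{\varepsilon_n}{50}.$$

By (22), $S(2^{-n})=S(2^{-n-1})$.

*Step 4: contradiction.* In both cases $S(2^{-n})>0$, and this holds for all large $n$. So the second case applies for all large $n$, and $S(2^{-n})$ is eventually a positive constant. This contradicts $S(0)=0$ and proves part 1.

For part 2, take the open set defined by

$$2<y_0<3,\qquad-\varepsilon_0<y_i-y_0<0\quad(1\le i\le5),\qquad|\lambda_j|<\varepsilon_0\quad(j=1,2).$$

A solution from this set starts at a shifted time in $(-\ln3,-\ln2)$. On the interval of $a_0$, each of $e^t(y_i-y_0)$ and $e^t\lambda_j$ moves to zero at unit speed in the new time and stays there. At all other negative times these quantities are constant. So a solution that survives until $t=0$ is then at $\hat z$. By part 1 it cannot continue. ∎

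## 6. Illustrative Examples

In both examples $\eta=1$ and $M=\partial h$ for a strongly convex $h$. The curl is zero, so Theorems 4–6 apply.

**Example 1 (Convexification changes the limit).** Let $Z=[0,1]^2$ and

$$h(y)=\tfrac12\|y\|^2+|y_1-y_2|.$$

Off the diagonal, $P_Z(y-\partial h(y))$ is $(1,0)$ or $(0,1)$. On the diagonal it is the union of the two segments joining these points to the origin, which is not convex. By Theorem 6, every solution of (8) converges exponentially to the minimizer $0$.

After convexification, every point $(c,c)$ with $0\le c\le\frac12$ is an equilibrium. The explicit Euler method also fails. Fix a step in $(0,1)$. Unless the initial point lies on one of countably many lines, no iterate meets the diagonal, and then $y_1+y_2\to1$. By contrast, the proof of Theorem 5 shows that smoothing $h$ approximates true solutions. This example is a variant of the one Nesterov (2018) gives for the conditional gradient method.

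**Example 2 (Nonuniqueness).** Let $Z=[0,1]^3$ and $y=(y_0,y_1,y_2)$. Let $i(n)\in\{1,2\}$ have the parity of $n$. Choose the bumps $a_n$ of Section 5 with $\|a_n\|_{C^2}=O(8^n)$, and put

$$h(y)=\tfrac12\|y\|^2+y_0+\varepsilon\sum_{n\ge1}16^{-n}a_n(y_0)\big(16y_{i(n+1)}-y_{i(n)}\big)_+ .$$

For small $\varepsilon>0$, the argument of Step 1 shows that $h$ is strongly convex near $Z$ and that the last term is $1$-Lipschitz.

Start at $(1,0,0)$. Then $y_0=e^{-t}$. Put $Y_i=e^ty_i$. On the interval of $a_n$, the coordinate $Y_{i(n+1)}$ is constant. The coordinate $Y_{i(n)}$ rises until it equals $16Y_{i(n+1)}$, and a total rise of $\varepsilon16^{-n}$ is available. Hence for every $c\in[0,\varepsilon]$ there is a solution with

$$Y_{i(n)}(2^{-n})=c\,16^{-n}\qquad\text{for all }n\ge1.$$

So a continuum of solutions leaves one initial state.

## 7. Conclusion

Projecting a subdifferential onto the constraint set gives valid primal-dual dynamics for nonsmooth convex programs. Trajectories exist and respect the constraint. Under strong monotonicity they all converge exponentially, with the rate bound of the tangent-cone dynamics when $\eta\le1/(2\mu)$. Existence depends on the coupling between the primal and dual variables: bounded mixed derivatives guarantee it, while strong convexity and strong concavity alone do not. We have not determined the weakest condition on the mixed derivatives that still guarantees existence.

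## References

Alberti, G., Ambrosio, L., 1999. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230, 259–316.

Arrow, K.J., Hurwicz, L., Uzawa, H., 1958. Studies in Linear and Non-linear Programming. Stanford Univ. Press.

Aubin, J.P., Cellina, A., 1984. Differential Inclusions. Springer.

Bacho, A., Emmrich, E., Mielke, A., 2019. An existence result and evolutionary Γ-convergence for perturbed gradient systems. J. Evol. Equ. 19, 479–522.

Bansode, P., Chinde, V., Wagh, S., Pasumarthy, R., Singh, N., 2019. On the exponential stability of projected primal-dual dynamics on a Riemannian manifold. arXiv:1905.04521.

Benardete, J.A., 1964. Infinity: An Essay in Metaphysics. Clarendon Press.

Boţ, R.I., Csetnek, E.R., 2018. Convergence rates for forward–backward dynamical systems associated with strongly monotone inclusions. J. Math. Anal. Appl. 457, 1135–1152.

Bressan, A., Cellina, A., Colombo, G., 1989. Upper semicontinuous differential inclusions without convexity. Proc. Amer. Math. Soc. 106, 771–775.

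Brézis, H., 1973. Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland.

Cherukuri, A., Mallada, E., Cortés, J., 2016. Asymptotic convergence of constrained primal-dual dynamics. Syst. Control Lett. 87, 10–15.

Colli, P., Visintin, A., 1990. On a class of doubly nonlinear evolution equations. Comm. Partial Differential Equations 15, 737–756.

Dhingra, N.K., Khong, S.Z., Jovanović, M.R., 2019. The proximal augmented Lagrangian method for nonsmooth composite optimization. IEEE Trans. Autom. Control 64, 2861–2868.

Feijer, D., Paganini, F., 2010. Stability of primal-dual gradient dynamics and applications to network optimization. Automatica 46, 1974–1981.

Friesz, T.L., Bernstein, D., Mehta, N.J., Tobin, R.L., Ganjalizadeh, S., 1994. Day-to-day dynamic network disequilibria and idealized traveler information systems. Oper. Res. 42, 1120–1136.

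Fukushima, M., 1992. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53, 99–110.

Gao, X.B., 2003. Exponential stability of globally projected dynamic systems. IEEE Trans. Neural Netw. 14, 426–431.

Li, N., Zhao, C., Chen, L., 2016. Connecting automatic generation control and economic dispatch from an optimization view. IEEE Trans. Control Netw. Syst. 3, 254–264.

Liu, Q., Wang, J., 2013. A one-layer projection neural network for nonsmooth optimization subject to linear equalities and bound constraints. IEEE Trans. Neural Netw. Learn. Syst. 24, 812–824.

Liu, Q., Wang, J., 2015. A second-order multi-agent network for bound-constrained distributed optimization. IEEE Trans. Autom. Control 60, 3310–3315.

Mielke, A., Rossi, R., Savaré, G., 2013. Nonsmooth analysis of doubly nonlinear evolution equations. Calc. Var. Partial Differential Equations 46, 253–310.

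Nesterov, Y., 2018. Complexity bounds for primal-dual methods minimizing the model of objective function. Math. Program. 171, 311–330.

Ozaslan, I.K., Patrinos, P., Jovanović, M.R., 2024. Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems. arXiv:2408.15969.

Rockafellar, R.T., 1970. Convex Analysis. Princeton Univ. Press.

Wang, Z., Wei, W., Zhao, C., Zheng, Z., Zhang, Y., Liu, F., 2020. Exponential stability of partial primal-dual gradient dynamics with nonsmooth objective functions. arXiv:2003.07714.

Xia, Y.S., Wang, J., 2000. On the stability of globally projected dynamical systems. J. Optim. Theory Appl. 106, 129–150.

Yablo, S., 1993. Paradox without self-reference. Analysis 53, 251–252.

Zeng, X., Yi, P., Hong, Y., Xie, L., 2018. Distributed continuous-time algorithms for nonsmooth extended monotropic optimization problems. SIAM J. Control Optim. 56, 3973–3993.
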